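# Weighted Online Scheduling of Paths and Splitting Intervals: When Do the Logarithms Add?

Claude

*Autonomous unpublished manuscript*

## Abstract

Requests with weights in $[1,W]$ arrive online, and a scheduler must irrevocably select pairwise disjoint requests of large total weight. Each request is a path with at most $R$ edges in a known tree, or a *$t$-split interval*, which consists of at most $t$ segments with lengths in $[1,R]$. We consider randomized algorithms that know $R$ and $W$, against an oblivious adversary. The standard treatment of weights, which dates from 1994, gives the competitive ratio $O(\log R\log W)$ for paths, while the known lower bound is $\Omega(\log R+\log W)$.

We close this gap. We give an $O(\log R+\log W)$-competitive algorithm for every tree, for both edge-disjoint and vertex-disjoint paths, and also for ordinary intervals.

We then show that for split intervals with any fixed $t\ge3$, the answer is neither the sum nor the product. When $W=R$, the optimal ratio is
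$$\Omega\big((\log R)^{2-\frac1{t-1}}/\log\log R\big)\qquad\text{and}\qquad O\big((\log R)^{2-\frac1{2t+2}}\big).$$
The upper bound holds for every fixed $t$ and any arrival order. The lower bound holds even if requests arrive in order of their start times. Whether the sum is achievable for $t=2$ remains open.

# Chapter 1. Introduction

## 1.1 Problem Statement

A scheduler receives a sequence of requests. Each request $v$ asks for a set of resources and has a weight $w(v)\in[1,W]$. It must be accepted or rejected on arrival, and the decision is final. Accepted requests must be pairwise disjoint, and the gain is their total weight. We study two kinds of requests.

(i) **Paths in a tree.** A tree $T$ is given in advance, and each request is a path with at most $R$ edges. The accepted paths must be edge-disjoint (the *call control* problem) or, in a second version, vertex-disjoint.

(ii) **Splitting intervals.** Each request is a union of at most $t$ disjoint half-open segments $[a,b)$ of the real line, with lengths in $[1,R]$. All segments of a request are revealed on its arrival. For $t=1$ we get ordinary intervals.

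## 1.2 Motivation

Paths model connections in a network. Splitting intervals model clients of a multimedia server who take breaks, or requests for several blocks of a linear resource [17]. In both settings the scheduler is uncertain about two things: future requests may be much shorter than the present one, or they may be much heavier. Each kind of uncertainty alone costs a logarithmic factor.

The *classify-and-randomly-select* method [3, 15] handles the weights by guessing one of $\log W$ weight classes, so the two logarithms multiply. Shapira [17, Chapter 6] lists the resulting gap for weighted intervals as an open problem. She suggests that it is tied to the difficulty of scheduling splitting intervals. We ask when the two logarithms add, and how the answer depends on the number of segments.

## 1.3 Related Work

**Call control.** Awerbuch, Bartal, Fiat and Rosén [3] gave an optimal $O(\log n)$-competitive algorithm for unweighted calls on $n$-vertex trees, and extended it to weights by classification. Awerbuch, Gawlick, Leighton and Rabani [4] replaced $n$ by the diameter. As far as we know, classification has remained the best method for weighted calls on trees. Leonardi et al. [14] first filter the calls deterministically and then choose randomly among the survivors. Our algorithms have the same two stages.

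**Large capacities.** Additive bounds are known when each request uses a small fraction of the capacity. They come from the exponential prices of Awerbuch, Azar and Plotkin [2]; see Ekbatani et al. [10] for sharp constants in a scheduling model. Our filters use such prices, but all our capacities are 1.

**Online coloring.** The prices of [2] select a set of requests of logarithmic load. On the line, the algorithm of Kierstead and Trotter [13] colors this set with logarithmically many colors, and a random color class then gives the additive bound. We have not seen this combination stated, but the case of the line needs no more than that. The argument fails on trees, where deterministic online path coloring has competitive ratio $\Omega(\log n/\log\log n)$ [6].

**Splitting intervals.** The offline problem has a $2t$-approximation [7]. Online, Shapira [17] gave an $O(\log^2R)$-competitive algorithm for unweighted 2-split intervals. Bachmann, Halldórsson and Shachnai [5] obtained further bounds for intervals, 2-intervals and $t$-intervals. For recent work on the different model in which accepted intervals may be revoked, see [8].

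**Stochastic inputs.** Im and Wang [12] and Göbel et al. [11] proved lower bounds for stochastic interval selection in which short, light intervals block long, heavy ones; see also [9]. Our lower bound runs $t-1$ independent hierarchies of this type, together with a nested-interval construction in the style of [3, 15].

## 1.4 Main Results

All results concern randomized algorithms that know $R,W\ge2$, against an oblivious adversary.

- **Trees.** We give an $O(\log R+\log W)$-competitive algorithm for weighted paths in any known tree, in both versions, and for weighted intervals (Theorems 3.1 and 3.5, Corollary 3.6). This is optimal for intervals, and on every tree that contains a path with $R$ edges.

- **Splitting intervals, upper bound.** For every fixed $t$ and any arrival order, we obtain the ratio
$$O\big(\log R+\log W\cdot(\log R)^{1-\frac1{2t+2}}\big)$$
(Theorem 4.5). In particular, the ratio is $O(\log R)$ whenever $\log W\le(\log R)^{1/(2t+2)}$.

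- **Splitting intervals, lower bound.** For every $t\ge3$, every algorithm has ratio
$$\Omega\left(\frac{\log\min\{R,W\}\cdot(\log R)^{1-\frac1{t-1}}}{\log(t\log R)}\right),$$
even if requests arrive in order of their start times (Theorem 5.3).

Thus for $W=R$ and fixed $t\ge3$, the optimal ratio is $(\log R)^{2-\Theta(1/t)}$.

## 1.5 Organization of this Work

Chapter 2 contains the definitions. Chapter 3 treats trees, and Chapter 4 gives the algorithm for splitting intervals. Chapter 5 contains the lower bounds, and Chapter 6 lists open problems.

# Chapter 2. Preliminaries

## 2.1 Performance Measures

Let $OPT(\sigma)$ be the largest total weight of pairwise disjoint requests in a sequence $\sigma$.

**Definition 2.1** An online algorithm $\mathcal A$ is *$c$-competitive* if $E[\mathcal A(\sigma)]\ge OPT(\sigma)/c$ for every finite sequence $\sigma$ fixed in advance.

Logarithms are to base 2, and $O_t$ hides factors that depend only on $t$. A sequence of splitting intervals is *sorted* if the leftmost points of its requests are non-decreasing.

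## 2.2 Graph-theoretic Definitions

The *median* of three vertices of a tree is the unique vertex that lies on all three paths between them. A *neighbor* of a vertex set is a vertex outside the set that is adjacent to it.

**Definition 2.2** A set $B$ of vertices of $T$ is *closed* if it contains the median of any three of its vertices.

**Observation 2.3** *$B$ is closed if and only if every component of $T-B$ has at most two neighbors.*

**Proof:** Suppose that a component $Z$ has three neighbors. The paths between them have their interiors in $Z$, so their median is in $Z$.

Conversely, suppose that the median $m$ of three vertices of $B$ is not in $B$. The paths from $m$ to these vertices share only $m$. Their first vertices in $B$ are three distinct neighbors of the component of $m$. ∎

# Chapter 3. Paths in Trees

We color some of the requests deterministically, so that each color class is feasible and the colored weight is $\Omega(OPT)$. The scheduler picks one color at random in advance and accepts that class. The task is to use only $O(\log R+\log W)$ colors.

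## 3.1 Vertex-Disjoint Paths

Let $\ell=R+1$ bound the number of vertices of a request. Single-vertex paths are allowed in this section.

Every vertex $x$ holds a set $S(x)$ of colors, initially empty. Its *rank* is $r(x)=|S(x)|$, and its *price* is
$$p(x)=\frac{2^{r(x)}-1}{\ell}.$$
The price of a vertex set is the sum of the prices of its vertices. Let $T_j=\{x:r(x)\ge j\}$. We say that $x$ *dominates* a set $Q$ if $S(y)\subseteq S(x)$ for all $y\in Q$. We maintain three invariants.

- **(I1)** If a path of color $\gamma$ contains $x$, then $\gamma\in S(x)$.
- **(I2)** Every path of $T$ is dominated by one of its vertices, and hence by each of its vertices of maximum rank.
- **(I3)** Every $T_j$ is closed.

By (I2), the number of colors that meet a path is at most logarithmic in its price. By (I3), it will be cheap to restore (I2) after a request is colored. The regions with two boundary vertices that (I3) creates resemble the clusters of a top tree [1].

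Let $P$ be a request whose maximum rank is $s$. For a vertex $y$, let $\pi(y)$ be the shortest path from $y$ to $P$. We call $y$ *visible* if $r(y)\le s$ and all other vertices of $\pi(y)$ have rank smaller than $r(y)$. In particular, all vertices of $P$ are visible.

> **Nested Colors (NC):** Upon arrival of a path $P$:
> 1. If $p(P)>w(P)$, discard $P$ and stop.
> 2. Let $x^*$ be a vertex of maximum rank $s$ on $P$. Let $Y$ be the component of $T-T_{s+1}$ that contains $P$.
> 3. Choose a color $\gamma\notin S(x^*)$ that belongs to $S(a)$ for every neighbor $a$ of $Y$. If $Y=T$, take the least positive integer not in $S(x^*)$.
> 4. Let $U$ be the set of visible vertices. If $Y$ has two neighbors $a,b$, add to $U$ the median $m$ of $a,b,x^*$.
> 5. Give $P$ the color $\gamma$, and add $\gamma$ to $S(y)$ for all $y\in U$.

**Theorem 3.1** *NC uses at most $H=\lfloor\log(\ell W+1)\rfloor+1$ colors, and paths of the same color are vertex-disjoint. Accepting a uniformly random color in $\{1,\dots,H\}$ is $13H$-competitive for vertex-disjoint paths.*

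The proof uses three lemmas. In each of them we assume that the invariants hold when $P$ arrives and that $P$ is not discarded. Ranks and sets refer to that moment unless stated otherwise.

**Lemma 3.2** *Step 3 can be performed. The vertex $x^*$ dominates $Y$, and $U\subseteq Y$. If $m$ is defined, then $S(m)=S(x^*)$.*

**Proof:** The path from $x^*$ to any $y\in Y$ has maximum rank $s$, so $S(y)\subseteq S(x^*)$ by (I2).

By (I3), $Y$ has at most two neighbors. A neighbor $a$ has rank larger than $s$ and dominates the path from $a$ to $x^*$. Hence $S(a)\supsetneq S(x^*)$. If there are two neighbors, then one of them dominates the path between them, so their sets are nested. We can therefore take $\gamma$ from the smaller of the two sets.

Visible vertices lie in $Y$ by definition. The median $m$ lies on the paths from $x^*$ to both $a$ and $b$, so $m\in Y$. Since $a,b,x^*\in T_s$, (I3) gives $m\in T_s$. Thus $r(m)=s$ and $S(m)=S(x^*)$. ∎

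It follows that Step 5 raises the rank of every vertex of $U$ by exactly one.

**Lemma 3.3** *The invariants hold after Step 5.*

**Proof:** (I1) holds since $P\subseteq U$.

*(I2).* Let $Q$ be a path of $T$. If $Q$ avoids $U$, nothing changes on it. If $Q$ meets $U$ and leaves $Y$, then it contains a neighbor of $Y$. Its dominating vertex then already holds $\gamma$, and still dominates $Q$.

It remains to consider a path $Q\subseteq Y$ that meets $U$. It suffices to find in $U$ a vertex of maximum rank on $Q$. If $m\in Q$, we take $m$. Otherwise $Q$ contains a visible vertex $y$. Among the vertices of maximum rank on $Q$, let $z$ be one closest to $P$. Consider any $z'\ne z$ on $\pi(z)$.

- If $z'\in Q$, then $r(z')<r(z)$ by the choice of $z$.
- If $z'\notin Q$, then $Q$ is disjoint from $P$, and $z'$ lies on the path that joins $Q$ to $P$. So $z'\in\pi(y)\setminus\{y\}$, and $r(z')<r(y)\le r(z)$.

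Hence $z$ is visible, as required.

*(I3).* Only $T_1,\dots,T_{s+1}$ can change. For $0\le j\le s$, let $V_j$ be the set of visible vertices of rank $j$. Put
$$B_j=T_{j+1}\quad(j<s),\qquad B_s=T_{s+1}\cup\{x^*,m\},$$
omitting $m$ if it is undefined. The new $T_{j+1}$ equals $B_j\cup V_j$, and it is contained in the old $T_j$.

Every $B_j$ contains $x^*$ and is closed. For $j<s$ this is (I3). For $j=s$ we use Observation 2.3. The only new components lie in $Y$, and their neighbors are among $a,b,x^*,m$. If $m$ is undefined, at most two of these vertices exist. Otherwise no component of $T-m$ contains two of $a,b,x^*$, so each new component has at most one neighbor other than $m$.

Suppose that three vertices of $B_j\cup V_j$ have a median $z\notin B_j\cup V_j$. Since $T_j$ is closed, $r(z)=j$. Since $z$ is not visible, $z\notin P$. The three vertices lie in different components of $T-z$, so $z$ separates two of them, $y_1$ and $y_2$, from $P$.

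Neither $y_1$ nor $y_2$ is in $V_j$, because $z$ has rank $j$ and lies on their paths to $P$. Thus $y_1,y_2\in B_j$. But $z$ is the median of $y_1,y_2,x^*$, so $z\in B_j$, a contradiction. ∎

**Lemma 3.4** *Step 5 increases $p(T)$ by at most $12\,w(P)$.*

**Proof:** The increase is $\frac1\ell\sum_{y\in U}2^{r(y)}$. Let $\Phi=\sum_{x\in P}2^{r(x)}$. By Step 1,
$$\Phi/\ell\le p(P)+1\le2w(P).$$
The vertices of $P$ contribute $\Phi$ to the sum, and $m$ contributes at most $2^s\le\Phi$.

Let $y\notin P$ be visible, of rank $j$. Then $1\le j\le s$, and $y$ is a neighbor of the component $Z$ of $T-T_j$ that contains $\pi(y)\setminus\{y\}$. This component meets $P$ and avoids $x^*$, so it also has a neighbor on $P$. By (I3), $Z$ has no third neighbor, and so $Z$ determines $y$.

Each such $Z$ contains a vertex of $P$ adjacent to a vertex of $P\cap T_j$. Hence there are at most $2|P\cap T_j|$ such components. The visible vertices outside $P$ therefore contribute at most
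$$\sum_{j=1}^s2^j\cdot2|P\cap T_j|=2\sum_{x\in P}\sum_{j=1}^{r(x)}2^j\le4\Phi .$$
The total increase is at most $6\Phi/\ell\le12w(P)$. ∎

**Proof of Theorem 3.1:** The invariants hold initially, and so they hold throughout. Since $\gamma\notin S(x)$ for all $x\in P$, (I1) shows that $P$ avoids all earlier paths of color $\gamma$.

By induction, the colors in use are $1,\dots,r_{\max}$, where $r_{\max}$ is the largest rank. Indeed, if $Y\ne T$, then $\gamma$ is an old color and $s+1\le r_{\max}$. If $Y=T$, then $S(x^*)=\{1,\dots,r_{\max}\}$ and $\gamma=r_{\max}+1$. Step 1 ensures that $2^s\le\ell W+1$, so $r_{\max}\le H$.

Let $C$ be the set of colored paths, and let $p$ now denote the final prices. Prices never decrease, so every discarded path satisfies $w(P)<p(P)$. The paths of an optimal solution are vertex-disjoint. By Lemma 3.4,
$$OPT\le w(C)+p(T)\le13\,w(C).$$
A random color gains $w(C)/H$ in expectation. ∎

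## 3.2 Edge-Disjoint Paths

Root $T$ arbitrarily. The *apex* of a path $P$ is its vertex closest to the root. Let $P^\circ$ be $P$ without its apex. The vertices of $P^\circ$ are the lower endpoints of the edges of $P$, so edge-disjoint paths have disjoint sets $P^\circ$. However, many such paths can share one expensive apex. We give these paths a second palette.

> **Two Palettes (TP):** Upon arrival of a path $P$:
> 1. Pass $P$ to NC. If NC colors it, stop.
> 2. If $p(P^\circ)\ge w(P)/2$, discard $P$ and stop.
> 3. Let $i=\lfloor\log w(P)\rfloor$. Give $P$ color $i$ of the second palette if it shares no edge with an earlier path of that color. Otherwise discard $P$.

**Theorem 3.5** *Accepting a uniformly random color of TP is $O(\log R+\log W)$-competitive for edge-disjoint paths.*

**Proof:** The two palettes have at most $H+\log W+1$ colors in total, and every color class is edge-disjoint. Let $C_1,C_2$ be the sets of paths colored from the two palettes. Let $p$ be the final prices, so that $p(T)\le12w(C_1)$.

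Fix an optimal solution. Its paths discarded in Step 2 weigh at most $2p(T)$ in total.

Let $P$ be an optimal path discarded in Step 3. NC discarded $P$ and Step 2 did not, so the apex of $P$ has price more than $w(P)/2$. Also, $P$ shares an edge with some $Q\in C_2$ of color $i=\lfloor\log w(P)\rfloor$. Let $e$ be a common edge closest to the root, and let $z$ be its upper endpoint. Then $z$ is the apex of $P$ or of $Q$, since otherwise both paths would contain the edge above $z$.

- If $z$ is the apex of $Q$, charge $w(P)<2w(Q)$ to $Q$. At most two edges of $Q$ touch its apex, so $Q$ is charged at most $4w(Q)$.
- Otherwise $z$ is the apex of $P$, and we charge $w(P)<2^{i+1}$ to $z$. Here $Q$ is the unique path of color $i$ in $C_2$ that contains the edge above $z$, and $e$ is the unique edge of $Q$ that descends from $z$. Hence $z$ is charged at most once for each $i$, and only when $2^i<2p(z)$. Its total charge is at most $8p(z)$.

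Altogether,
$$OPT\le w(C_1)+5w(C_2)+10p(T)\le121\,w(C_1\cup C_2).\qquad ∎$$

**Corollary 3.6** *Weighted intervals with lengths in $[1,R]$, arriving in any order, admit an $O(\log R+\log W)$-competitive algorithm.*

**Proof:** Replace each interval by the set of integers it contains. This is a nonempty path with at most $\ell$ vertices in the line $\mathbb Z$, and disjoint intervals give disjoint paths. Run NC on these paths.

Two intervals of the same color can intersect only if their integer sets are adjacent. So each interval meets at most two others of its color, and First-Fit splits every color online into three feasible classes. Accept one of the $3H$ classes at random. ∎

# Chapter 4. An Algorithm for Splitting Intervals

NC does not extend to several segments, since different segments may call for different colors in Step 3. We use coin tosses instead. Each segment is assigned a coin that protects it from earlier requests, and the coins of different requests are nearly independent.

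In Sections 4.1 and 4.2 the weights lie in $[1,2^\lambda]$ for an integer $\lambda\ge1$. We put $L=\lambda+1$.

## 4.1 A Hierarchy of Coins

We maintain a list of *marks*. These are points of the line, inserted online and listed from left to right, with ties broken by insertion time. A *run* is a set of consecutive marks.

Each mark has a *level* in $\{0,\dots,L\}$ and holds a *coin*. In this section a coin is only a label. To *promote* a mark is to raise its level by one. Marks of level $L$ are called *walls*.

One mark is *senior* to another if it has a higher level, or if it has the same level and reached it earlier. The *cell* of a mark $x$ is the maximal run containing $x$ in which $x$ is the most senior mark. A *$j$-block* is a maximal run of marks of level at most $j$. The cells are the subtrees of a search tree ordered by seniority, as in a treap [16]. We balance this tree by splitting blocks, as in a B-tree.

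> **Insert$(y)$:**
> 1. Add $y$ at level 0, with a new coin.
> 2. Record the set $\Gamma(y)$ of coins held by the non-wall marks whose cells contain $y$. This set never changes afterwards.
> 3. For $j=0,\dots,L-1$: if a $j$-block has at least $9L$ marks of level $j$, split it.
>
> **Splitting a $j$-block:**
> 1. Let $z$ be a median of its marks of level $j$.
> 2. Repeat at most $L$ times: let $x$ be the most senior mark of the $j$-block that now contains $z$. If $x=z$, leave the loop. Otherwise promote $x$.
> 3. Promote $z$. If Step 2 promoted $L$ marks, choose one of them uniformly at random, and let $z$ *copy* its coin in place of its own.

Levels, cells and walls do not depend on the random choices. Only the coins do.

**Lemma 4.1** *The following hold.*

*(a) After $n$ insertions there are at most $n/2^L$ walls.*

*(b) $|\Gamma(y)|\le9L^2$ for every mark $y$.*

*(c) Between insertions, if $y$ is in the cell of a non-wall mark $x$, then the coin of $x$ belongs to $\Gamma(y)$.*

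**Proof:** Call the number of level-$j$ marks in a $j$-block its *size*. A split promotes at most $L+1$ marks, all in one $(j+1)$-block. By induction, each insertion causes at most one split per level, a block being split has size at most $10L$, and its parts have size at most $5L$. Between insertions, all sizes for $j<L$ are below $9L$.

(a) Let $n_j$ be the number of marks that ever reach level $j$. Consider the sum of $\max\{0,\text{size}-5L\}$ over all $j$-blocks. It grows by at most 1 when a mark reaches level $j$, and it drops by at least $4L$ at each split of a $j$-block. Hence
$$n_{j+1}\le\frac{(L+1)\,n_j}{4L}\le\frac{n_j}2 .$$

(b) A mark of level $j$ whose cell contains $y$ lies in the $j$-block of $y$. When $\Gamma(y)$ is recorded, this block has size at most $9L$. There are $L$ levels below the walls.

(c) A new mark is the least senior. Its cell consists of itself, and other cells can gain only this mark. So Step 2 of Insert establishes the claim.

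When a mark is promoted from level $j$, the cells of the other marks can only shrink, and its own cell becomes the $j$-block it was in. If it was the most senior mark of that block, then its cell and its coin are unchanged.

The only other case is a median $z$ that copies a coin. Its new cell is contained in the cell that each of the $L$ marks of Step 2 had when it was promoted. So each of their coins belongs to $\Gamma(y)$ for every $y$ in the new cell of $z$. ∎

Random copying prevents any coin from spreading widely.

**Lemma 4.2** *Fix the sequence of insertions, a mark $x$, and a level $i<L$ that $x$ reaches. Let $c$ be the coin that $x$ holds at level $i$. The expected number of marks that ever hold $c$ at a level below $L$ is at most $4L$.*

**Proof:** A *state* is a pair $(y,j)$, where $j<L$ and the mark $y$ reaches level $j$. The *parent* of $(y,j+1)$ is the state $(y',j)$ from which $y$ copied its coin, if it did so. Otherwise the parent is $(y,j)$. This defines a forest with roots at level 0. Two states have the same coin exactly when they are in the same tree.

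A copying state chooses its parent among $L$ options. Each state $(y,j)$ is an option at most once, namely in the split in which $y$ leaves level $j$.

Condition on the path from $(x,i)$ to its root. The choices made by states off this path remain independent and uniform. In the tree of $(x,i)$, let $F_j$ be the number of states of level $j$, and let $G_j$ be the number of copying states of level $j+1$. Then
$$F_0=1,\qquad F_{j+1}\le F_j+G_j,\qquad E[G_j]\le1+E[F_j]/L ,$$
where the term 1 accounts for the conditioned path. By induction,
$$E[F_j]\le(j+1)(1+1/L)^j\le eL .$$
Every mark that holds $c$, except the first, obtained it by copying. The expected number of these marks is therefore at most
$$1+\sum_{j=0}^{L-2}E[G_j]\le1+(L-1)(1+e)\le4L.\qquad ∎$$

## 4.2 A Bounded Range of Weights

Prices are given by a measure $\mu$ on the line. Initially $\mu=\mu_0$, which is Lebesgue measure divided by $2tR$. Set
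$$K=2\big(\lambda+\log(tR)+3\big),\qquad \rho=\frac1{18tL^2},\qquad \eta=\frac1{2t(4L^2+K\rho^t)} .$$
Each coin is tossed once, when it is created. It shows heads with probability $\rho$, independently of everything else. Marks that hold the same coin share its outcome.

> **Select by Coins (SC):** Upon arrival of a request $v$:
> 1. If $\mu(v)>w(v)$, reject $v$ and stop. Otherwise call $v$ a *candidate*, and double $\mu$ on $v$.
> 2. For each segment of $v$ that contains a mark, put the coin of its most senior mark in a set $A(v)$. Add new coins to $A(v)$ until $|A(v)|=t$.
> 3. Insert the left endpoints of the segments of $v$ as marks. Add to $\mu$ an atom of mass 1 at each new mark, and an atom of mass $2^L$ at each new wall.
> 4. Let $N(v)=\bigcup_y\Gamma(y)\setminus A(v)$, where $y$ ranges over the new marks.
> 5. If all coins of $A(v)$ show heads and all coins of $N(v)$ show tails, make $v$ *active* with independent probability $\eta$.
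> 6. Accept $v$ if it is active and meets no earlier active candidate. Otherwise reject it.

The accepted requests are pairwise disjoint. The set $C$ of candidates is deterministic. A candidate contains no wall when it arrives, since $2^L>2^\lambda$.

**Theorem 4.3** *For $t$-split intervals with weights in $[1,2^\lambda]$, SC is $O_t(\lambda^{2t+2}+\log R)$-competitive.*

We first collect the properties of the filter.

**Lemma 4.4** *The following hold.*

*(a) $OPT\le(4t+3)\,w(C)$.*

*(b) After its insertion, a mark is contained in at most $L$ further candidates.*

*(c) Every point of the line is contained in at most $K$ candidates.*

**Proof:** (a) Let $\nu=\mu-\mu_0$ at the end of the input. The doublings add at most $w(C)$ to $\nu$. The marks add at most $t|C|$, and by Lemma 4.1(a) the walls also add at most $t|C|$. Hence $\nu(\mathbb R)\le(2t+1)w(C)$.

A request rejected in Step 1 has $\nu(v)>w(v)-\frac12\ge w(v)/2$. So $OPT\le w(C)+2\nu(\mathbb R)$.

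(b) The $i$-th such candidate finds an atom of mass at least $2^{i-1}$ at the mark. Thus $2^{i-1}\le2^\lambda$.

(c) A candidate that contains $y$ contains $[y-\frac12,y)$ or $[y,y+\frac12)$. The $i$-th candidate to contain a given one of these two intervals finds mass at least $2^{i-1}/(4tR)$ on it. Thus $i\le\lambda+\log(tR)+3$. ∎

**Proof of Theorem 4.3:** Fix a candidate $v$. Let $Z$ be the number of earlier candidates $u$ with $A(u)\cap A(v)\ne\emptyset$.

The new coins added in Step 2 are never shared. So each such $u$ contained, on its arrival, a non-wall mark that held one of the at most $t$ coins which $v$ takes from marks. Lemmas 4.2 and 4.4(b) give
$$E[Z]\le t\cdot4L\cdot L=4tL^2 .$$

Now condition on all the copying choices. This fixes the sets $A(\cdot)$ and $N(\cdot)$, but not the tosses. By Lemma 4.1(b), $|N(v)|\le9tL^2$. Hence
$$\Pr[v\text{ is active}]\ge\eta\rho^t(1-9tL^2\rho)=\eta\rho^t/2 .$$

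Let $u$ be an earlier candidate that meets $v$. If two half-open segments intersect, then one contains the left endpoint of the other. So one of the following cases applies.

1. *$A(u)$ and $A(v)$ intersect.* There are at most $Z$ such candidates $u$. For each of them, $\Pr[u\text{ active}\mid v\text{ active}]\le\eta$.

2. *$A(u)$ and $A(v)$ are disjoint, and a segment $J$ of $v$ contains a left endpoint $y$ of $u$.* When $v$ arrives, the marks in $J$ form a run without walls. This run lies in the cell of its most senior mark. By Lemma 4.1(c), the coin of that mark is in $\Gamma(y)$. The coin is in $A(v)$ and not in $A(u)$, so it is in $N(u)$. Thus $u$ and $v$ are never both active.

3. *$A(u)$ and $A(v)$ are disjoint, and $u$ contains a left endpoint of $v$.* By Lemma 4.4(c), there are at most $tK$ such candidates $u$. Given that $v$ is active, each coin of $A(u)$ is either unaffected or forced to tails. Hence $\Pr[u\text{ active}\mid v\text{ active}]\le\eta\rho^t$.

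By the union bound, $v$ is accepted with probability at least
$$\frac{\eta\rho^t}{2}\big(1-\eta Z-\eta tK\rho^t\big).$$
Average over the copying choices. By the choice of $\eta$,
$$\Pr[v\text{ is accepted}]\ge\frac{\eta\rho^t}4=\frac1{8t\,(4L^2\rho^{-t}+K)} .$$
The denominator is $O_t(\lambda^{2t+2}+\log R)$. Lemma 4.4(a) completes the proof. ∎

## 4.3 General Weights

**Theorem 4.5** *Weighted $t$-split intervals, arriving in any order, admit the competitive ratio*
$$O_t\big(\log R+\log W\cdot(\log R)^{1-\frac1{2t+2}}\big).$$

**Proof:** Let $\lambda=\lfloor(\log R)^{1/(2t+2)}\rfloor\ge1$. Partition the weights into at most $1+(\log W)/\lambda$ ranges $[2^{i\lambda},2^{(i+1)\lambda})$. Choose one range at random, rescale its weights, and run SC on it. Reject all other requests.

Within a range, Theorem 4.3 gives the ratio $O_t(\log R)$. The optima of the ranges sum to at least $OPT$. So the overall ratio is $O_t\big((1+(\log W)/\lambda)\log R\big)$. ∎

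# Chapter 5. Lower Bounds

We use Yao's principle [18]. Thus we give a distribution on inputs, and compare $E[OPT]$ with the expected gain of an arbitrary deterministic algorithm.

## 5.1 A Nested Gadget

Let $h=\lfloor\log R\rfloor+1$. Halve an interval of length $2^{h-1}$ repeatedly. This gives a binary tree of intervals of depths $0,\dots,h-1$, with lengths in $[1,R]$.

A *gadget* is the following random part of this tree. The root is present. Each present interval of depth less than $h-1$ *branches* independently with probability $1/2$, and in that case both of its halves are present. The present intervals arrive in preorder, which is a sorted order. A present interval that does not branch is *terminal*. Terminal intervals are pairwise disjoint.

**Lemma 5.1** *In expectation, a gadget has $h$ intervals, of which at least $h/2$ are terminal. An online algorithm accepts at most one of its intervals in expectation, even with side information that is independent of the branchings.*

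**Proof:** An interval of depth $i$ is present with probability $2^{-i}$. So each depth contributes one present interval in expectation, and that interval is terminal with probability at least $1/2$.

Let $\alpha(x)$ be the probability that $x$ is accepted, given that it is present. Fix an interval $f$ of depth $h-1$. The decision on $x$ is made before anything is revealed about the branching of $x$ or its descendants. So for every $x\supseteq f$,
$$\alpha(x)=\Pr[x\text{ is accepted}\mid f\text{ is present}].$$
These intervals pairwise intersect, and hence $\sum_{x\supseteq f}\alpha(x)\le1$. Averaging over $f$ gives $\sum_x2^{-\mathrm{depth}(x)}\alpha(x)\le1$. The left side is the expected number of accepted intervals. ∎

For completeness we derive the known additive bound (see [3, 17]). It shows that the results of Chapter 3 are optimal.

**Corollary 5.2** *Every algorithm has ratio $\Omega(\log R+\log W)$ for intervals. The same holds for both versions of the path problem on any tree that contains a path with $R$ edges.*

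**Proof:** A gadget with unit weights gives the bound $h/2$. It can be laid out on consecutive edges or consecutive vertices of a path.

Next, repeat a single request with weights $1,2,4,\dots,2^{\lfloor\log W\rfloor}$, stopping after each copy with probability $1/2$. Every algorithm gains at most 1 in expectation, while $E[OPT]\ge\frac12\log W$. ∎

## 5.2 Three or More Segments

**Theorem 5.3** *For every $t\ge3$, every algorithm for weighted $t$-split intervals has competitive ratio*
$$\Omega\left(\frac{\log\min\{R,W\}\cdot(\log R)^{1-\frac1{t-1}}}{\log(t\log R)}\right),$$
*even on sorted inputs. The hidden constant is absolute.*

The input consists of $k$ phases of equal value to $OPT$. In each phase, the first segments prevent the algorithm from gaining more than an $O(1/h)$ fraction of this value. The other segments lie on $t-1$ separate tracks. To gain a $1/h$ fraction, the algorithm must spoil about an $h^{-1/(t-1)}$ fraction of some track for all later phases. It can afford this in only $O(h^{1/(t-1)})$ phases.

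**Proof:** Set
$$s=t-1,\qquad q=4s^2h^3,\qquad k=\left\lfloor\frac{\log\min\{R,W\}}{\log q}\right\rfloor+1 .$$
Then $k\le h$ and $q^{k-1}\le\min\{R,W\}$. Let $M$ be a large multiple of $q^k$. The notation $o(\cdot)$ refers to $M\to\infty$, with the other parameters fixed.

*The input.* There are phases $c=0,\dots,k-1$. Phase $c$ consists of $M_c=M/q^c$ independent gadgets. All gadgets are placed disjointly from left to right, in their order of arrival.

To the right of all gadgets we place $s$ disjoint *tracks*, each an interval of length $n=4skhM$. For $0\le c\le k$, each track is partitioned into $n_c=n/q^c$ intervals of length $q^c$, called *$c$-slots*.

Every present interval of a gadget of phase $c$ is the first segment of a request of weight $q^c$. The other $s$ segments of this request are independent, uniformly random $c$-slots, one in each track. The input is sorted, and all lengths and weights are in the allowed ranges.

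*The optimum.* Take every terminal request whose slots meet no other request of the same phase or of a later phase. These requests are pairwise disjoint.

Condition on a given request of phase $c$ being present and terminal. Another request, of phase $c'\ge c$, meets it in a given track with probability $1/n_{c'}$. Its own gadget has fewer than $2^h$ requests, and every other gadget has $h$ requests in expectation. So the given request fails to be taken with probability at most
$$s\sum_{c'\ge c}\frac{hM_{c'}}{n_{c'}}+\frac{s2^h}{n_c}\le\frac14+o(1)\le\frac12 .$$
By Lemma 5.1,
$$E[OPT]\ge\sum_cq^cM_c\cdot\frac h2\cdot\frac12=\frac{khM}4. \tag{5.1}$$

*The space used by the algorithm.* For $0\le c\le k$, let $C_{i,c}$ be the union of the $c$-slots of track $i$ that meet no request accepted before phase $c$. These sets decrease with $c$. For $c<k$, define
$$A_{i,c}=C_{i,c}\setminus C_{i,c+1},\qquad a_c=\frac1s\sum_{i=1}^s\frac{|A_{i,c}|}{n},$$
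where $|\cdot|$ denotes length. For each $i$ the sets $A_{i,c}$ are disjoint, so
$$\sum_ca_c\le1. \tag{5.2}$$

A request accepted in phase $c$ has its $i$-th slot in $A_{i,c}$, for every $i$. Indeed, this slot was free before the phase, and the $(c+1)$-slot containing it is not free after the phase.

Let $N_c$ be the number of requests of phase $c$, and let $X_c$ be the number of those accepted. Condition on the earlier phases and on the first segments of phase $c$. This fixes $N_c$ and the sets $C_{i,c}$.

The set $A_{i,c}$ is obtained from $C_{i,c}$ by removing a union of $(c+1)$-slots. Let $\mathcal F$ be the family of all tuples $A=(A_1,\dots,A_s)$ that can be obtained from $(C_{1,c},\dots,C_{s,c})$ by such removals. Then $|\mathcal F|\le2^{sn_{c+1}}$.

For a fixed $A\in\mathcal F$, let $N(A)$ count the requests of phase $c$ whose slots all lie in $A$. This variable is binomial, with $N_c$ trials and success probability $\theta(A)=\prod_i|A_i|/n$. Hence
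$$E\big[e^{N(A)-2N_c\theta(A)}\big]\le e^{(e-3)N_c\theta(A)}\le1 .$$
Let $Z_c=\max_{A\in\mathcal F}\big(N(A)-2N_c\theta(A)\big)$. The empty tuple shows that $Z_c\ge0$. By Jensen's inequality,
$$E[Z_c]\le\ln|\mathcal F|\le sn_{c+1}.$$
Apply this to the tuple actually produced by the algorithm. The inequality of arithmetic and geometric means gives
$$X_c\le2N_c\,a_c^{\,s}+Z_c. \tag{5.3}$$

*The effect of the gadgets.* The variable $N_c$ is a sum of $M_c$ independent terms, each with mean $h$ and bounded by $2^h$. By Lemma 5.1, $X_c$ is a sum of $M_c$ terms bounded by $2^h$, each with mean at most 1 given the preceding gadgets. After the conditional means are subtracted, each sum has variance at most $4^hM_c$. Therefore the variable
$$\Delta_c=2\max\{0,N_c-2hM_c\}+\max\{0,X_c-2M_c\}$$
has expectation $O(2^h\sqrt{M_c})=o(M)$. Together with (5.3), this yields
$$X_c\le M_c\min\{2,\;4h\,a_c^{\,s}\}+Z_c+\Delta_c .$$
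Since $s\ge2$,
$$\min\{2,\,4h\,a_c^{\,s}\}\le2^{1-1/s}(4h)^{1/s}a_c\le3h^{1/s}a_c .$$

*The gain.* Multiply by $q^c$, sum over $c$, and use (5.2). The expected gain of the algorithm is at most
$$3h^{1/s}M+\frac{ksn}{q}+o(M).$$
The middle term equals $4s^2k^2hM/q\le M$. So the gain is at most $5h^{1/s}M$ for large $M$.

By (5.1), the competitive ratio is at least $kh^{1-1/s}/20$. Finally, $h\ge\log R$, $k\ge\log\min\{R,W\}/\log q$, and $\log q=O(\log(t\log R))$. ∎

# Chapter 6. Summary and Open Problems

For weighted paths in trees and for weighted intervals, the optimal randomized competitive ratio is $\Theta(\log R+\log W)$. This settles the question on weighted intervals in [17], and extends the answer to call control on all trees.

Splitting changes the answer. For $W=R$, three segments already force the ratio $\Omega(\log^{3/2}R/\log\log R)$. Yet for every fixed $t$, the product $\log^2R$ can be beaten by a power of $\log R$. This saving cannot persist as $t$ grows. For $t=\lceil\log\log R\rceil+2$ and $W\le R$, Theorem 5.3 gives the lower bound $\Omega(\log R\log W/\log\log R)$.

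**Open Problems**

- For $t=2$ we have the bounds $\Omega(\log R+\log W)$ and $O(\log R+\log W\log^{5/6}R)$. We do not know whether the logarithms add in this case.
- For fixed $t\ge3$ and $W=R$, the exponent of $\log R$ lies between $2-\frac1{t-1}$ and $2-\frac1{2t+2}$. Its exact value is unknown.
- The bound of Theorem 5.3 stops growing when $W$ exceeds $R$. For fixed $t\ge2$, is the optimal ratio $O_t(\log W)$ once $W$ is sufficiently large compared with $R$?
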